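\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Finite Termination and Superlinear Convergence of the Alternating Minimization Algorithm under Rough Gaussian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the alternating minimization algorithm of Attouch, Bolte, Redont, and Soubeyran for costs $f(x)+Q(x,y)+g(y)$ in finite dimensions, without any Polyak-\L ojasiewicz-Kurdyka condition. We add independent Gaussian fields of roughness $s$, for instance arbitrarily small Mat\'ern fields, to arbitrary proper lower semicontinuous functions $f$ and $g$. The following holds almost surely for all bounded iterative sequences whose stepsizes stay away from zero and infinity. If $s<1$, they terminate at strict local minimizers of the perturbed cost, simultaneously for all locally Lipschitz couplings $Q$. If $s<2$, they have finite length, simultaneously for all couplings with locally Lipschitz gradients. For a fixed coupling of the latter class and $1<s<2$, they converge with every Q-order below $1/(s-1)$. The order $1/(s-1)$ is exact for nonconstant sequences when $f,g$ are smooth and the fields are Mat\'ern. Applications to noncooperative games are also given.
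\end{abstract}

\section{Introduction}\label{sec1}

We are concerned with structured optimization problems of the form
\begin{equation}\label{L0}
\mbox{minimize }\;f(x)+Q(x,y)+g(y),\qquad (x,y)\in\R^n\times\R^m,
\end{equation}
where the extended-real-valued terms $f$ and $g$ are proper and lower semicontinuous (l.s.c.), and $Q$ is a continuous coupling. For a cost $L$ of this type, the {\em alternating minimization algorithm} of \cite{ABRS} constructs $z_k=(x_k,y_k)$ by
\begin{align}
x_{k+1}&\in\arg\min\Big\{L(u,y_k)+\frac{1}{2\lambda_k}\|u-x_k\|^2\;\Big|\;u\in\R^n\Big\},\label{px}\\
y_{k+1}&\in\arg\min\Big\{L(x_{k+1},v)+\frac{1}{2\mu_k}\|v-y_k\|^2\;\Big|\;v\in\R^m\Big\}.\label{py}
\end{align}

The convergence theory of \cite{ABRS,ABS} requires a locally Lipschitz gradient of $Q$ and a {\em Polyak-\L ojasiewicz-Kurdyka $(PLK)$ condition} for the whole cost. Recently Bento, Mordukhovich, Mota, and Soubeyran \cite{BMMS} showed that a {\em lower} PLK exponent $q\in(0,1/2)$ leads to either finite termination or superlinear convergence; see \cite{BMMN,LMZ} for generic descent methods. They asked whether such exponents are consistent with the structure of \eqref{L0}, and how the exponent of the cost depends on its terms; cf.\ the calculus in \cite{JO,LP}. In their example $|x|^{3/2}+|y|^{3/2}+|x-y|^2$, the low regularity of $f$ and $g$ prevails over a smooth coupling. This leaves open whether the two fast regimes occur for any broad class of problems, and what decides between them.

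We show that {\em every} problem \eqref{L0} with a sufficiently regular coupling has arbitrarily small perturbations in these regimes, and that the roughness of the perturbation decides between them. We apply the algorithm to
\begin{equation}\label{L}
L(x,y):=F(x)+Q(x,y)+G(y),\qquad F:=f+a,\quad G:=g+b,
\end{equation}
where $a$ and $b$ are independent $s$-rough Gaussian fields (Definition~\ref{def:rough}). The model case is a Mat\'ern field of smoothness $s$ and any positive amplitude. With probability one, bounded iterative sequences with stepsizes bounded away from $0$ and $\infty$ behave as follows.

{\bf(a)} If $s<1$, they {\em terminate} at strict local minimizers of $L$, for all couplings that are locally H\"older of an order greater than $s$ (Theorem~\ref{main1}). The coupling need not be differentiable. For separable $f,g$, Lipschitz $Q$, and coordinatewise noise, the number of moves is, with high probability, polynomial in the dimension (Corollary~\ref{poly}).

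{\bf(b)} If $s<\gamma$ and $1<\gamma\le2$, they {\em converge}, for all couplings whose gradients are locally H\"older of order $\gamma-1$. When $\gamma=2$, they have finite length, and the number of steps of length at least $\varepsilon$ is polylogarithmic in $1/\varepsilon$ (Theorem~\ref{main2}).

{\bf(c)} If $1\le s<2$ and a coupling with locally Lipschitz gradient is fixed in advance, they converge {\em superlinearly} or terminate. For $s>1$, smooth $f,g$, and Mat\'ern noise, every nonconstant sequence has the exact Q-order $1/(s-1)$ (Theorem~\ref{main3}).

In (a) and (b), a single realization of the noise serves all couplings, including those chosen after the noise is known. No linear perturbation can do this, since the coupling can cancel it. For the same reason, (b) fails for $s>\gamma$ (Example~\ref{ex2}). In case (a) with continuous $f,g$, the PLK condition is {\em violated} at every terminal point (Example~\ref{ex1}), so the existing theory does not apply.

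All conclusions concern the perturbed cost \eqref{L}. As in \cite{ABRS}, the subproblems are solved globally, and we make no claim about the work this requires. The endpoint $s=\gamma$ is not treated.

Let us mention the closest earlier work. Generic properties under linear perturbations were obtained in \cite{DL} for lower-${\cal C}^2$ functions and in \cite{DIL} for semialgebraic ones. From \cite{DL} we borrow the transfer of null sets through a Lipschitz parametrization of subgradients. For Brownian motion on the line, the discreteness of contact sets with parabolic and Lipschitz minorants is known from \cite{Gro,AE}. Theorem~\ref{finite} gives such a result in any dimension, for non-Markov fields and arbitrary l.s.c.\ drifts. Lemmas~\ref{fragile} and~\ref{isol} adapt the ideas of isolation \cite{MVV,BV} and Gaussian anti-concentration \cite{CCK}; see also \cite{KP} on the uniqueness of Gaussian maximizers and \cite{Ota} on near-maximizers. The search for one null set that serves a whole class of data is inspired by regularization by noise for differential equations \cite{CG,Dav}.

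The paper is organized as follows. Section~\ref{sec2} lists the assumptions and the Gaussian tools. Section~\ref{sec3} describes the points at which a perturbed function can be touched from below, and gives two examples. Section~\ref{sec4} contains the main results, and Section~\ref{sec5} applies them to games.

\section{Basic Assumptions and Rough Perturbations}\label{sec2}

Closed balls are denoted by $B(c,\rho)$, with $B_R:=B(0,R)$. The letters $R,K$ stand for positive integers, and a {\em dyadic} number is one of the form $2^{-j}$ with $j\ge1$. Constants $C$ may change from line to line.

For $\gamma\in(0,1]$, let $\Lambda^\gamma$ be the class of functions that are $\gamma$-H\"older on bounded sets. For $\gamma\in(1,2]$, let it be the class of differentiable functions whose gradients are $(\gamma-1)$-H\"older on bounded sets. Thus $Q\in\Lambda^2$ is the assumption of \cite{ABRS,BMMS}.

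We write $\partial_M$ for the limiting subdifferential, and call $z$ {\em $M$-stationary} if $0\in\partial_ML(z)$. The {\em PLK condition} at $\bar z$ requires that
\begin{equation}\label{plk}
\varphi'\big(L(z)-L(\bar z)\big)\,{\rm dist}\big(0,\partial_ML(z)\big)\ge1
\end{equation}
for all $z$ near $\bar z$ with $L(z)-L(\bar z)$ positive and small, where $\varphi$ is a concave desingularizing function.

\begin{Definition}\label{def:rough}
Let $s>0$. A centered Gaussian field $h$ on $\R^n$ with continuous paths is {\sc $s$-rough} if its Cameron-Martin space ${\cal H}$ contains ${\cal C}_c^\infty(\R^n)$ and
\[
\|\phi\|_{\cal H}\le C\|\phi\|_{H^{s+n/2}}\quad\mbox{for all }\;\phi\in{\cal C}_c^\infty(\R^n),
\]
where $H^{s+n/2}$ is the usual Sobolev space.
\end{Definition}

If $h$ is stationary with spectral density $S$, then $\|\phi\|^2_{\cal H}$ is a constant multiple of $\int|\hat\phi|^2/S$. Hence $h$ is $s$-rough whenever $S(\omega)\ge\theta(1+\|\omega\|^2)^{-s-n/2}$ for some $\theta>0$. Equality gives the {\em Mat\'ern field of smoothness $s$}. Its paths belong almost surely (a.s.) to $\Lambda^t$ for every $t\le2$ with $t<s$; see, e.g., \cite{DaC}.

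Our standing assumptions are
\[
\begin{cases}
f\mbox{ and }g\mbox{ are deterministic, proper, and l.s.c.},\\
a\mbox{ and }b\mbox{ are independent $s$-rough fields on }\R^n\mbox{ and }\R^m,\\
z_0\in\dom f\times\dom g,\quad\lambda_k,\mu_k\in[\lambda_-,\lambda_+]\subset(0,\infty).
\end{cases}
\]
An {\em iterative sequence} is any sequence satisfying \eqref{px} and \eqref{py} for the cost \eqref{L}. Its starting point, stepsizes, and choice of minimizers may depend on the noise. Such sequences exist and are bounded if $L$ has bounded level sets, for instance if $\dom f$ and $\dom g$ are bounded.

Put $d_k:=\|z_k-z_{k-1}\|$, and call $k$ a {\em move} if $d_k>0$. Testing \eqref{px} and \eqref{py} with the previous iterates gives
\begin{equation}\label{desc}
L(z_k)+\frac{d_k^2}{2\lambda_+}\le L(z_{k-1}).
\end{equation}
Since $L$ is bounded below on bounded sets, $d_k\to0$ along every bounded iterative sequence.

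We regard fields as random elements of ${\cal C}(\R^n)$ with the topology of locally uniform convergence. The probability space is complete. The sets to which we apply Fubini's theorem are analytic, hence universally measurable. We use the following standard facts; see \cite[Chapter~2]{Bog}.

\begin{Lemma}\label{gauss}
Let $h$ be a centered Gaussian field with continuous paths.

{\bf(i)} If $\phi\in{\cal H}$ and $\kappa:=\|\phi\|_{\cal H}>0$, then there is a standard normal variable $\eta$ such that
\[
\PP(h+\phi\in{\cal A})=\EE\big[{\bf1}_{\cal A}(h)\,e^{\kappa\eta-\kappa^2/2}\big]\quad\mbox{for all Borel sets }{\cal A}.
\]
In particular, the laws of $h$ and $h+\phi$ are equivalent.

{\bf(ii)} If $\phi_1,\dots,\phi_\ell\in{\cal H}$ are linearly independent, then $h=h'+\sum_i\zeta_i\phi_i$, where the Gaussian vector $\zeta$ is independent of $h'$ and has a density bounded by $\prod_i\|\phi_i\|_{\cal H}$.
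\end{Lemma}

In (ii), the covariance of $\zeta$ is the inverse of the Gram matrix of the $\phi_i$, and the density bound is Hadamard's inequality.

Fix a smooth function $\psi\colon\R^n\to[0,1]$ with $\psi=1$ on $B_1$ and $\psi(u)=0$ for $\|u\|\ge2$. Put $\psi_{c,\rho}(u):=\psi((u-c)/\rho)$. For an $s$-rough field, scaling of the Sobolev norm gives
\begin{equation}\label{bump}
\|\psi_{c,\rho}\|_{\cal H}\le C\rho^{-s},\qquad c\in\R^n,\quad0<\rho\le1.
\end{equation}
Let ${\cal N}_\rho:=(\rho/\sqrt n)\mathbb{Z}^n\cap B_{R+1}$. The balls $B(c,\rho)$ with $c\in{\cal N}_\rho$ cover $B_R$. A ball of radius $r\ge\rho$ contains at most $C(r/\rho)^n$ points of ${\cal N}_\rho$.

\section{Contact Points of Perturbed Functions}\label{sec3}

We state the one-block results for $F=f+a$; they hold equally for $G$. For $\gamma\in(0,1]$, define the set of {\em contact points}
\[
E^\gamma_{R,K}(F):=\big\{x\in B_R\cap\dom F\;\big|\;F(u)\ge F(x)-K\|u-x\|^\gamma\mbox{ for all }u\in B_R\big\}.
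\]
For $\gamma\in(1,2]$, let $\Gamma^\gamma_{R,K}(F)$ be the set of {\em contact pairs} $(x,w)\in(B_R\cap\dom F)\times B_K$ such that
\begin{equation}\label{contact}
F(u)\ge F(x)+\la w,u-x\ra-K\|u-x\|^\gamma\quad\mbox{for all }\;u\in B_R.
\end{equation}
These sets do not involve the coupling. By lower semicontinuity, they are compact and have closed graphs with respect to $a\in{\cal C}(\R^n)$.

The first lemma says that an event is relatively unlikely if a small bump destroys it.

\begin{Lemma}\label{fragile}
Let $\rho\in(0,1/2]$ and $\tau>0$. For $c\in{\cal N}_\rho$, let ${\cal D}_c\subset{\cal A}_c$ be Borel subsets of ${\cal C}(\R^n)$ such that
\begin{equation}\label{frag}
\phi+\tau\psi_{c,\rho}\in{\cal A}_c\;\Longrightarrow\;\phi\in{\cal A}_c\setminus{\cal D}_c.
\end{equation}
Then, with $C$ depending only on $R$ and the law of $a$, we have
\[
\sum_c\PP(a\in{\cal D}_c)\le C\tau\rho^{-s}\sqrt{\log(1/\rho)}\,\Big(1+\sum_c\PP(a\in{\cal A}_c)\Big).
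\]
\end{Lemma}
\begin{proof}
Put $\kappa:=\tau\|\psi_{c,\rho}\|_{\cal H}$. By \eqref{frag}, Lemma~\ref{gauss}(i), and the inequality $1-e^t\le-t$,
\[
\PP(a\in{\cal D}_c)\le\PP(a\in{\cal A}_c)-\PP(a+\tau\psi_{c,\rho}\in{\cal A}_c)\le\EE\big[{\bf1}_{{\cal A}_c}(a)(\kappa|\eta|+\kappa^2/2)\big].
\]
We have $\EE[|\eta|{\bf1}_{|\eta|>T}]\le e^{-T^2/2}$ for $T>0$. Thus, if $\kappa\le1$,
\[
\PP(a\in{\cal D}_c)\le\kappa\big[(T+1)\PP(a\in{\cal A}_c)+e^{-T^2/2}\big].
\]
For $\kappa>1$ this is trivial. Take $T:=\sqrt{2n\log(1/\rho)}$, use \eqref{bump}, and sum over the $O(\rho^{-n})$ points $c$.
\end{proof}

We now show that noise of roughness below one leaves only finitely many contact points.

\begin{Theorem}\label{finite}
Let $s<\gamma\le1$ and $E:=E^\gamma_{R,K}(F)$. There is a constant $C$, depending only on $R,K,\gamma,s$ and the law of $a$, and not on $f$, such that:

{\bf(i)} $\EE[\#E]\le C$. In particular, $E$ is a.s.\ finite.

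{\bf(ii)} For $r\in(0,1/2]$, the probability that $E$ has two distinct points at distance at most $r$ does not exceed $Cr^{(\gamma-s)/2}$.
\end{Theorem}
\begin{proof}
Fix $r=2^{-j}$ and $\rho:=r/4$. Let ${\cal A}_c$ be the set of $\phi$ for which $E^\gamma_{R,K}(f+\phi)$ meets $B(c,\rho)$. Let ${\cal D}_c$ be the set of $\phi$ for which $E^\gamma_{R,K}(f+\phi)$ contains points $x\in B(c,\rho)$ and $x'$ with $r\le\|x-x'\|\le2r$. Both sets are closed.

We verify \eqref{frag} with $\tau:=3K(3r)^\gamma$. The bump $\psi_{c,\rho}$ attains its maximum at every point of $B(c,\rho)$. Hence a contact point in this ball remains one after subtracting $\tau\psi_{c,\rho}$, which gives $\phi\in{\cal A}_c$ in \eqref{frag}. Next let $\phi\in{\cal D}_c$, with $x'$ as above. Then $\psi_{c,\rho}(x')=0$, and each $u\in B(c,\rho)\cap B_R$ satisfies $\|u-x'\|\le3r$. Since $x'$ is a contact point of $f+\phi$, we get
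\[
(f+\phi+\tau\psi_{c,\rho})(u)\ge(f+\phi)(x')+2K(3r)^\gamma>(f+\phi+\tau\psi_{c,\rho})(x')+K\|u-x'\|^\gamma.
\]
So $u$ is not a contact point of the raised function, and \eqref{frag} holds.

Let $\pi(r)\le Cr^{-n}$ be the largest cardinality of a subset of $E$ with mutual distances at least $r$, and put $p_j:=1+\EE\pi(2^{-j})$. As $E$ is covered by $\pi(r)$ balls of radius $r$, at most $C\pi(r)$ of the events $a\in{\cal A}_c$ occur. Lemma~\ref{fragile} yields
\begin{equation}\label{bad}
\sum_c\PP(a\in{\cal D}_c)\le\epsilon_jp_j,\qquad\epsilon_j:=C\sqrt j\,2^{-j(\gamma-s)}.
\end{equation}

Take a subset of $E$ that realizes $\pi(r)$. At most $\pi(2r)$ of its points are at distance at least $2r$ from all the others. Each remaining point lies in a ball $B(c,\rho)$ with $a\in{\cal D}_c$, and no such ball contains two of them. Hence $\pi(r)\le\pi(2r)+\#\{c\mid a\in{\cal D}_c\}$, and so
\[
p_j\le p_{j-1}+\epsilon_jp_j.
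\]
Choose $j_0$ such that $\epsilon_j\le1/2$ for $j>j_0$. Then $p_j\le p_{j_0}\prod_{i>j_0}(1-\epsilon_i)^{-1}\le C$ for all $j$, because $\sum\epsilon_i<\infty$. Since $\pi(2^{-j})\uparrow\#E$, this proves (i). Summing \eqref{bad} over all $j$ with $2^{-j}$ not exceeding the given distance proves (ii).
\end{proof}

Finiteness for all $K$ forces steep growth at the contact points. The argument is the one behind Ekeland's principle \cite{Eke}.

\begin{Lemma}\label{steep}
Let $\gamma\le1$, and suppose that all the sets $E^\gamma_{R,K}(F)$ are finite. If $\bar x\in E^\gamma_{R,K}(F)$ and $\|\bar x\|<R$, then
\begin{equation}\label{steepeq}
\lim_{u\to\bar x}\frac{F(u)-F(\bar x)}{\|u-\bar x\|^\gamma}=\infty.
\end{equation}
Moreover, the points $\bar x$ satisfying \eqref{steepeq} are dense in $\dom F$.
\end{Lemma}
\begin{proof}
Given $u\in B_R\cap\dom F$ and $K'\in\mathbb{N}$, let $u'$ minimize $F+K'\|\cdot-u\|^\gamma$ over $B_R$. Since $\|\cdot\|^\gamma$ is subadditive, we have
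\begin{equation}\label{eke}
u'\in E^\gamma_{R,K'}(F),\qquad F(u')+K'\|u'-u\|^\gamma\le F(u).
\end{equation}
If \eqref{steepeq} fails, there are $M\in\mathbb{N}$ and points $u\ne\bar x$ arbitrarily close to $\bar x$ with $F(u)\le F(\bar x)+M\|u-\bar x\|^\gamma$. Take $K':=3K+2M$. Combining \eqref{eke} with
\[
F(u')\ge F(\bar x)-K\|u-\bar x\|^\gamma-K\|u'-u\|^\gamma
\]
gives $\|u'-u\|^\gamma\le\frac12\|u-\bar x\|^\gamma$. Hence $0<\|u'-\bar x\|\le2\|u-\bar x\|$, and $E^\gamma_{R,K'}(F)$ is infinite, a contradiction.

For the density, fix $u\in\dom F$ and $R>\|u\|$. By \eqref{eke}, $u'\to u$ as $K'\to\infty$.
\end{proof}

For smoother noise we do not claim finiteness. Instead, we prove that contact points with nearly equal slopes are very sparse, at all places and all small scales at once. Put $N:=n+m$ and, for $s<\gamma$,
\begin{equation}\label{dl}
\delta:=\frac{\gamma-s}{2(N+3)},\qquad\ell:=\Big\lceil\frac{2(3N+1)}{\gamma-s}\Big\rceil.
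\end{equation}

\begin{Theorem}\label{sparse}
Let $s<\gamma$ and $1<\gamma\le2$. Almost surely, the following holds for all sufficiently small dyadic $r$. If $S\subset\Gamma^\gamma_{R,K}(F)$ satisfies
\[
\|x-x'\|\le r\;\mbox{ and }\;\|w-w'\|\le r^{\gamma-1-\delta}\quad\mbox{whenever }\;(x,w),(x',w')\in S,
\]
then the projection of $S$ onto the $x$-space is covered by $\ell$ balls of radius $r^{1+\delta}$.
\end{Theorem}
\begin{proof}
Suppose that the assertion fails for some $r$. Then $S$ contains pairs $(x_i,w_i)$, $i=0,\dots,\ell$, with $\|x_i-x_j\|>r^{1+\delta}$ for $i\ne j$. Put $\rho:=r^{1+\delta}/8$. Choose $c_i\in{\cal N}_\rho$ with $x_i\in B(c_i,\rho)$, and $w\in(r/\sqrt n)\mathbb{Z}^n\cap B_{K+1}$ with $\|w-w_0\|\le r$. Then
\begin{equation}\label{conf}
\|c_i-c_0\|\le2r,\qquad\|c_i-c_j\|>6\rho\quad(i\ne j).
\end{equation}
Consider the finite numbers
\[
m_i:=\min\big\{F(u)-\la w,u\ra\;\big|\;u\in B_R\cap B(c_i,\rho)\big\}.
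\]
For $u\in B_R\cap B(c_j,\rho)$ we have $\|u-x_i\|\le2r$, while $\|w_i-w\|\le2r^{\gamma-1-\delta}$. Thus \eqref{contact} at $(x_i,w_i)$ gives $F(u)-\la w,u\ra\ge m_i-4(K+1)r^{\gamma-\delta}$. As $i$ and $j$ are arbitrary, it follows that
\begin{equation}\label{tie}
|m_i-m_0|\le4(K+1)r^{\gamma-\delta},\qquad i=1,\dots,\ell.
\end{equation}

Now fix a deterministic configuration $(w,c_0,\dots,c_\ell)$ satisfying \eqref{conf}, such that $\dom f$ meets each set $B_R\cap B(c_i,\rho)$. Use Lemma~\ref{gauss}(ii) to write $a=a'+\sum_{i=1}^\ell\zeta_i\psi_{c_i,\rho}$. The $i$th bump equals one on $B(c_i,\rho)$ and vanishes on the other balls. So $m_0$ and the differences $m_i-\zeta_i$ depend only on $a'$. Given $a'$, condition \eqref{tie} confines $\zeta$ to a cube of side $8(K+1)r^{\gamma-\delta}$. By \eqref{bump}, its probability is at most $(Cr^{\gamma-\delta}\rho^{-s})^\ell$.

There are at most $Cr^{-n}\rho^{-n}(r/\rho)^{n\ell}$ configurations. Hence failure at scale $r$ has probability at most $Cr^\beta$, where, by \eqref{dl},
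\[
\beta=\ell\big(\gamma-s-\delta(1+s+n)\big)-n(2+\delta)\ge\ell\,\frac{\gamma-s}2-3N\ge1.
\]
The Borel-Cantelli lemma completes the proof.
\end{proof}

Superlinear rates require a growth estimate at the limit point. We first obtain it at global minimizers.

\begin{Lemma}\label{isol}
Let $f_0$ be a deterministic proper l.s.c.\ function with $\dom f_0\cap B_R\ne\emptyset$, and let $t>s$. Almost surely, there are $\bar x\in B_R\cap\dom f_0$ and $\sigma>0$ such that
\[
(f_0+a)(u)\ge(f_0+a)(\bar x)+\sigma\|u-\bar x\|^t\quad\mbox{for all }\;u\in B_R.
\]
\end{Lemma}
\begin{proof}
Let $r$ be dyadic, $\rho:=r/4$, and $\varepsilon>0$. Let ${\cal A}_c$ consist of those $\phi$ for which $f_0+\phi$ has a minimizer $x$ over $B_R$ that lies in $B(c,\rho)$. Let ${\cal D}_c$ consist of those $\phi$ for which, in addition, some $x'\in B_R$ satisfies $\|x'-x\|\ge r$ and $(f_0+\phi)(x')\le(f_0+\phi)(x)+\varepsilon$. These sets are closed.

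Subtracting $2\varepsilon\psi_{c,\rho}$ preserves a minimizer in $B(c,\rho)$. Adding it to $\phi\in{\cal D}_c$ makes every point of this ball worse than $x'$. So \eqref{frag} holds with $\tau=2\varepsilon$.

Letting $\varepsilon\downarrow0$ in Lemma~\ref{fragile}, for each $r$, shows that the minimizer $\bar x$ is a.s.\ unique. Consequently $\sum_c\PP(a\in{\cal A}_c)\le C$. Taking $\varepsilon=r^t$ now gives
\[
\sum_c\PP(a\in{\cal D}_c)\le Cr^{t-s}\sqrt{\log(1/r)}.
\]
By the Borel-Cantelli lemma, a.s.\ for all small dyadic $r$ we have $(f_0+a)(u)>(f_0+a)(\bar x)+r^t$ whenever $u\in B_R$ and $\|u-\bar x\|\ge r$. This implies the assertion.
\end{proof}

The limit of the algorithm depends on the noise, and it need not minimize a function given in advance. We therefore need the estimate at all possible limits. Let $\Phi=(\Phi_1,\Phi_2)\colon\R^N\to\R^n\times\R^m$. A point $\bar z=(\bar x,\bar y)\in(B_R\cap\dom f)\times(B_R\cap\dom g)$ is called an {\em $(R,K)$-trap} for $\Phi$ if
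\[
F(u)\ge F(\bar x)-\la\Phi_1(\bar z),u-\bar x\ra-K\|u-\bar x\|^2\quad\mbox{for all }\;u\in B_R,
\]
and the same inequality holds for $G$, $\bar y$, and $\Phi_2$.

\begin{Theorem}\label{traps}
Let $\Phi$ be deterministic and Lipschitz on bounded sets, and let $s<t<2$. Almost surely, for every $(R,K)$-trap $\bar z$ there is $\sigma>0$ such that
\begin{equation}\label{growth}
F(u)\ge F(\bar x)-\la\Phi_1(\bar z),u-\bar x\ra-(K+1)\|u-\bar x\|^2+\sigma\|u-\bar x\|^t\quad\mbox{for all }\;u\in B_R,
\end{equation}
and the same inequality holds for $G$, $\bar y$, and $\Phi_2$.
\end{Theorem}
\begin{proof}
We may assume that both domains meet $B_R$. Let ${\cal B}$ be the analytic set of pairs of continuous functions which, when used in place of $(a,b)$, produce a trap violating the conclusion. For $v=(v_1,v_2)\in\R^N$, put $a_v:=a-\la v_1,\cdot\ra$ and $b_v:=b-\la v_2,\cdot\ra$. We first show that, a.s., $(a_v,b_v)\notin{\cal B}$ for almost every $v$.

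For $p_1\in\R^n$, let $F_{p_1}:=F+(K+1)\|\cdot\|^2-\la p_1,\cdot\ra$. Let $Z_1$ be the set of those $p_1$ for which $F_{p_1}$ lacks the growth property of Lemma~\ref{isol}. By that lemma and Fubini's theorem, $Z_1$ is a.s.\ Lebesgue null.

Let $P_1$ be the set of those $p_1$ for which some $x\in B_R\cap\dom f$ satisfies $F_{p_1}(u)\ge F_{p_1}(x)+\|u-x\|^2$ on $B_R$. Adding two such inequalities gives
\[
2\|x-x'\|^2\le\la p_1-p_1',x-x'\ra.
\]
Thus $x=X(p_1)$ is a single-valued Lipschitz mapping on $P_1$. Define $Z_2$, $P_2$, and $Y$ in the same way for $G$, and put $W(p):=(X(p_1),Y(p_2))$.

Let $\bar z$ be a trap for $(a_v,b_v)$, and set $p:=v-\Phi(\bar z)+2(K+1)\bar z$. We have the identity
\[
F_{p_1}(u)-F_{p_1}(\bar x)=(f+a_v)(u)-(f+a_v)(\bar x)+\la\Phi_1(\bar z),u-\bar x\ra+(K+1)\|u-\bar x\|^2,
\]
together with its counterpart for $G$. They show that $p\in P_1\times P_2$ and $\bar z=W(p)$. Therefore
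\[
v=V(p):=p+\Phi(W(p))-2(K+1)W(p).
\]
The same identities show that, if $\bar z$ violates the conclusion, then $p$ belongs to the null set $(Z_1\times\R^m)\cup(\R^n\times Z_2)$. The mapping $V\colon P_1\times P_2\to\R^N$ is Lipschitz, so it takes null sets to null sets. This proves the claim.

By Fubini's theorem, there is a deterministic $v$ with $\PP((a_v,b_v)\in{\cal B})=0$. Membership in ${\cal B}$ depends only on restrictions to $B_R$, where linear functions coincide with functions from ${\cal C}_c^\infty$. Lemma~\ref{gauss}(i) and the independence of $a$ and $b$ now give $\PP((a,b)\in{\cal B})=0$.
\end{proof}

We close this section with two examples. The first shows that the perturbed costs may be far from satisfying any PLK condition.

\begin{Example}\label{ex1}
Let $s<\gamma\le1$, let $f,g$ be finite and continuous, and let $Q\in\Lambda^\gamma$. If $\bar x$ and $\bar y$ satisfy \eqref{steepeq} for $F$ and $G$, then $(\bar x,\bar y)$ is a strict local minimizer of $L$. By Theorem~\ref{finite} and Lemma~\ref{steep}, such points are a.s.\ dense in $\R^N$. Hence every strict local minimizer $\bar z$ is a limit of $M$-stationary points $z$ with $L(z)>L(\bar z)$ and $L(z)\to L(\bar z)$. Thus \eqref{plk} fails at $\bar z$ for every $\varphi$.
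\end{Example}

The second example shows that the noise has to be at least as rough as the coupling. It is a discrete variant of the classical spiral; cf.\ \cite{AMA}.

\begin{Example}\label{ex2}
In $\R^2=\mathbb{C}$, let $x_k:=(1+k^{-1/3})e^{{\rm i}\log k}$ and $\Delta_k:=x_k-x_{k-1}$. Then $\|\Delta_k\|\le C/k$ and $\|\Delta_{k+1}-\Delta_k\|\le C/k^2$. For $k\ge k_0$, prescribe
\[
P(x_k):=\sum_{i>k}\|\Delta_i\|^2\le C/k,\qquad\nabla P(x_k):=-\Delta_k.
\]
For $j>k$, the Taylor remainder is
\[
T_{jk}:=P(x_j)-P(x_k)-\la\nabla P(x_k),x_j-x_k\ra=\sum_{i=k+1}^j\la\Delta_k-\Delta_i,\Delta_i\ra.
\]
If $j\le2k$, then $\|x_j-x_k\|\ge(j-k)/(Ck)$, while $\|\Delta_j-\Delta_k\|\le C(j-k)/k^2$ and $|T_{jk}|\le C(j-k)^2/k^3$. If $j>2k$, then $\|x_j-x_k\|\ge k^{-1/3}/C$, while $\|\Delta_j-\Delta_k\|+|T_{jk}|\le C/k$. In both cases,
\[
\|\Delta_j-\Delta_k\|\le Ck_0^{-1/3}\|x_j-x_k\|,\qquad|T_{jk}|\le Ck_0^{-1/3}\|x_j-x_k\|^2.
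\]
For large $k_0$, Whitney's theorem \cite[Chapter~VI]{Ste} extends $P$ to a function on $\R^2$ whose gradient has Lipschitz constant less than one. Then $P+\frac12\|\cdot-x_{k-1}\|^2$ is strictly convex and is minimized at $x_k$.

Now let $f=g=0$, let $\gamma\in(0,2]$, and let $a,b$ be Mat\'ern fields of smoothness $s>\gamma$. The coupling $Q(x,y):=P(x)-a(x)-b(y)$ belongs a.s.\ to $\Lambda^\gamma$, and $L(x,y)=P(x)$. With unit stepsizes, $\{(x_k,0)\}_{k\ge k_0}$ is a bounded iterative sequence that does not converge.
\end{Example}

\section{Main Results}\label{sec4}

In the first two theorems, the exceptional null set does not depend on the coupling. We begin with finite termination.

\begin{Theorem}\label{main1}
Let $s<\gamma\le1$. Almost surely, the following assertions hold for every $Q\in\Lambda^\gamma$.

{\bf(i)} Every bounded iterative sequence is eventually constant, and its terminal point is a strict local minimizer of $L$.

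{\bf(ii)} Suppose that $\|x_k\|,\|y_k\|<R$ for all $k$, and that $Q$ has $\gamma$-H\"older constant at most $H$ on $B_R\times B_R$. Then the number of moves is at most a random variable $M$ determined by $F,G,R,H,\lambda_-,\gamma$. Its expectation is finite and is bounded independently of $f$ and $g$.
\end{Theorem}
\begin{proof}
By Theorem~\ref{finite}, a.s.\ all the sets $E^\gamma_{R,K}(F)$ and $E^\gamma_{R,K}(G)$ are finite. Let $K:=\lceil H+(2R)^{2-\gamma}/\lambda_-\rceil$. The function
\[
u\mapsto Q(u,y_k)+\frac1{2\lambda_k}\|u-x_k\|^2
\]
is $\gamma$-H\"older on $B_R$ with constant $K$. So \eqref{px} gives $x_{k+1}\in E^\gamma_{R,K}(F)$, and likewise $y_{k+1}\in E^\gamma_{R,K}(G)$.

By \eqref{desc}, each move leads to a point not visited before. Hence there are at most $M:=\#E^\gamma_{R,K}(F)\cdot\#E^\gamma_{R,K}(G)$ moves. Independence and Theorem~\ref{finite}(i) give the bound on $\EE M$.

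Both components of the terminal point $\bar z$ satisfy \eqref{steepeq}, whereas near $\bar z$ we have
\[
|Q(z)-Q(\bar z)|\le H\big(\|x-\bar x\|^\gamma+\|y-\bar y\|^\gamma\big).
\]
Thus $\bar z$ is a strict local minimizer of $L$.
\end{proof}

The bound in (ii) may be exponential in the dimension. For separable terms, one-dimensional noise gives a polynomial bound.

\begin{Corollary}\label{poly}
Let
\[
L(z):=Q(z)+\sum_{i=1}^N(f_i+h_i)(z^i),
\]
where the $f_i$ are deterministic proper l.s.c.\ functions on $\R$, and the $h_i$ are copies of an $s$-rough process on $\R$ with $s<1$. Fix $R,H,\lambda_\pm$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, the following holds for all $Q$ that are $H$-Lipschitz on $[-R,R]^N$. Every sequence generated by \eqref{px}, \eqref{py} that starts in $\dom L$ and stays in this cube makes at most
\[
CN(N/\varepsilon)^{4/(1-s)}
\]
moves. The constant $C$ does not depend on $N$, $\varepsilon$, or the $f_i$.
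\end{Corollary}
\begin{proof}
Let $K:=\lceil H+2R/\lambda_-\rceil$ and $E_i:=E^1_{R,K}(f_i+h_i)$. Varying one coordinate at a time in \eqref{px} and \eqref{py} shows that $z_k\in\prod_iE_i$ for $k\ge1$.

Put $r:=(\varepsilon/(C_1N))^{2/(1-s)}$, where $C_1\ge2$ is at least the constant of Theorem~\ref{finite}(ii). With probability at least $1-\varepsilon$, distinct points of each $E_i$ are more than $r$ apart. By \eqref{desc}, each move $k\ge2$ then lowers $L$ by at least $r^2/(2\lambda_+)$.

The function $f_i+h_i$ is $K$-Lipschitz on $E_i$, so the oscillation of $L$ on $\prod_iE_i$ is at most $4RKN$. Hence there are at most $1+8\lambda_+RKNr^{-2}$ moves.
\end{proof}

To treat differentiable couplings, we attach contact pairs to the iterates.

\begin{Lemma}\label{pairs}
Let $Q\in\Lambda^\gamma$ with $1<\gamma\le2$, and put $\Phi:=\nabla Q$. Let $H$ bound both $\|\Phi\|$ and the $(\gamma-1)$-H\"older constant of $\Phi$ on $B_R\times B_R$. There is an integer $K\ge H$, depending only on $R,H,\lambda_-,\gamma$, with the following property. For every iterative sequence in $B_R\times B_R$ and every $k\ge1$, there is $w_k=(w_k^1,w_k^2)$ such that
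\begin{equation}\label{wk}
(x_k,w^1_k)\in\Gamma^\gamma_{R,K}(F),\qquad(y_k,w_k^2)\in\Gamma^\gamma_{R,K}(G),\qquad\|w_k+\Phi(z_k)\|\le Kd_k^{\gamma-1}.
\end{equation}
\end{Lemma}
\begin{proof}
Put
\[
w_k^1:=-\Phi_1(x_k,y_{k-1})-\frac{x_k-x_{k-1}}{\lambda_{k-1}},\qquad w_k^2:=-\Phi_2(x_k,y_k)-\frac{y_k-y_{k-1}}{\mu_{k-1}}.
\]
For $u\in B_R$, the minimality in \eqref{px} and Taylor's formula give
\[
F(u)\ge F(x_k)+\la w_k^1,u-x_k\ra-H\|u-x_k\|^\gamma-\frac{1}{2\lambda_-}\|u-x_k\|^2,
\]
and similarly for $G$. Moreover, $\|w_k+\Phi(z_k)\|\le Hd_k^{\gamma-1}+d_k/\lambda_-$. All the distances involved are at most $4R$, so \eqref{wk} holds for large $K$.
\end{proof}

\begin{Theorem}\label{main2}
Let $s<\gamma$ and $1<\gamma\le2$. Almost surely, the following assertions hold for every $Q\in\Lambda^\gamma$ and every bounded iterative sequence.

{\bf(i)} The sequence converges to an $M$-stationary point of $L$.

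{\bf(ii)} If $\gamma=2$, then
\[
\#\{k\mid d_k\ge\varepsilon\}\le C\big(\log(1/\varepsilon)\big)^A\quad\mbox{for all }\;\varepsilon\in(0,1/4],\qquad\sum_kd_k\le C.
\]
The exponent $A$ depends only on $N$ and $s$. The random constant $C$ depends on $Q$ and on the sequence only through $\lambda_\pm$ and the bounds $R,H$ of Lemma~\ref{pairs}.
\end{Theorem}
\begin{proof}
Work on the event where Theorem~\ref{sparse} holds for $F$ and $G$ and all $R,K$. Choose $R$ with $\|x_k\|,\|y_k\|\le R-1$, and take $K$ from Lemma~\ref{pairs}. By the diameter of a set $I$ of indices we mean that of $\{z_k\mid k\in I\}$.

If $d_j$, $d_k$, and $\|z_j-z_k\|$ are at most $r$, then \eqref{wk} gives $\|w_j-w_k\|\le3Kr^{\gamma-1}$. This is at most $r^{\gamma-1-\delta}$ for small $r$. Apply Theorem~\ref{sparse} to both blocks, and put $J:=\ell^2$. We obtain a dyadic $r_1$, depending only on $F,G,R,K,s,\gamma$, with the following property for all dyadic $r\le r_1$:

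\smallskip
\noindent$(\ast)$ {\em If $I$ has diameter at most $r$, and $d_k\le r$ for $k\in I$, then $I$ splits into at most $J$ sets of diameter at most $3r^{1+\delta}$.}
\smallskip

\noindent Decreasing $r_1$, we may assume that $8Jr_1^\delta<1$ and $6r_1^{\delta/2}\le1$.

{\bf(i)} Fix a dyadic $r\le r_1$, and choose $k_0$ such that $d_k\le r^{1+\delta}$ for $k\ge k_0$. Suppose that $\|z_k-z_{k_0}\|>r/2$ for some $k>k_0$, and let $k_1$ be the first such index. Apply $(\ast)$ to $I:=\{k_0,\dots,k_1-1\}$. The numbers $\|z_k-z_{k_0}\|$, $k\in I$, then lie in $J$ intervals of length $3r^{1+\delta}$. They start at zero, change by at most $r^{1+\delta}$ at each step, and exceed $r/2$ at step $k_1$. So $[0,r/2]$ is covered by $J$ intervals of length $4r^{1+\delta}$, which contradicts $8Jr^\delta<1$.

Since $r$ is arbitrarily small, $\{z_k\}$ is a Cauchy sequence. Denote its limit by $\bar z$. Passing to the limit in \eqref{wk} gives
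\begin{equation}\label{limit}
(\bar x,-\Phi_1(\bar z))\in\Gamma^\gamma_{R,K}(F),\qquad(\bar y,-\Phi_2(\bar z))\in\Gamma^\gamma_{R,K}(G).
\end{equation}
As $\gamma>1$, zero is a regular subgradient of $L$ at $\bar z$. Hence $\bar z$ is $M$-stationary.

{\bf(ii)} Let $\gamma=2$. Adding \eqref{contact} for both blocks at $z_j$ to the Taylor estimate for $Q$, and using \eqref{wk}, we get
\begin{equation}\label{flat}
L(z_j)-L(z_k)\le Kd_j\|z_k-z_j\|+2K\|z_k-z_j\|^2,\qquad j,k\ge1.
\end{equation}

For dyadic $\varepsilon\le1/4$, let $I_\varepsilon:=\{k\mid\varepsilon/2<d_k\le\varepsilon\}$. Split $I_\varepsilon$ into at most $C$ parts of diameter at most $r:=r_1$. As long as $r\ge\varepsilon$, apply $(\ast)$ to each part and replace $r$ by the least dyadic number not below $3r^{1+\delta}$. The new value is at most $6r^{1+\delta}\le r^{1+\delta/2}$. The process therefore stops after at most
\[
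C+\frac{\log\log(1/\varepsilon)}{\log(1+\delta/2)}
\]
rounds. It leaves at most $C(\log(1/\varepsilon))^{A_0}$ parts of diameter at most $\varepsilon$, where $A_0:=\log J/\log(1+\delta/2)$.

By \eqref{flat}, the values $L(z_k)$ within one part differ by at most $3K\varepsilon^2$. By \eqref{desc}, each index in $I_\varepsilon$ lowers $L$ by at least $\varepsilon^2/(8\lambda_+)$. So a part has at most $1+24K\lambda_+$ elements, and
\[
\#I_\varepsilon\le C\big(\log(1/\varepsilon)\big)^{A_0}.
\]
Also, \eqref{flat} with $j=1$ and \eqref{desc} bound the number of steps longer than $1/4$ by a constant. Summation over dyadic $\varepsilon$ gives both estimates in (ii), with $A:=A_0+1$.
\end{proof}

For $\gamma=2$, the vector $w_k+\nabla Q(z_k)$ belongs to $\partial_ML(z_k)$ and has norm at most $Kd_k$. Hence (ii) produces an $\varepsilon$-stationary point in polylogarithmically many iterations. The descent estimate \eqref{desc} alone gives $O(\varepsilon^{-2})$.

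The last theorem of this section gives the order of convergence. Here the null set may depend on the coupling.

\begin{Theorem}\label{main3}
Let $1\le s<2$, and let $Q\in\Lambda^2$ be deterministic. Almost surely, the following assertions hold for every bounded iterative sequence, where $\bar z$ is its limit and $e_k:=\|z_k-\bar z\|$.

{\bf(i)} For each $t\in(s,2)$, there is $\sigma>0$ such that $L(z)\ge L(\bar z)+\sigma\|z-\bar z\|^t$ for all $z$ near $\bar z$.

{\bf(ii)} For each $t\in(s,2)$, there is $C>0$ such that $e_{k+1}\le Ce_k^{1/(t-1)}$ for all large $k$.

{\bf(iii)} Suppose in addition that $s>1$, that $a,b$ are Mat\'ern fields of smoothness $s$, and that $f,g\in\Lambda^t$ for all $t<s$. Then either the sequence is constant, or $e_k>0$ for all $k$ and
\[
\lim_{k\to\infty}\frac{\log e_{k+1}}{\log e_k}=\frac1{s-1}.
\]
\end{Theorem}
\begin{proof}
The limit exists by Theorem~\ref{main2}. Take $R$ and $K$ as in its proof. By \eqref{limit}, $\bar z$ is an $(R,K)$-trap for $\Phi=\nabla Q$. Work on the event where Theorem~\ref{traps} holds for all $R,K$ and all rational $t\in(s,2)$. It suffices to prove (i) and (ii) for such $t$. Note that $\|x\|^t+\|y\|^t\ge\|(x,y)\|^t$, since $t<2$.

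{\bf(i)} Adding \eqref{growth} for both blocks to the Taylor estimate for $Q$ gives
\[
L(z)-L(\bar z)\ge\sigma\|z-\bar z\|^t-(2K+1)\|z-\bar z\|^2
\]
near $\bar z$. The last term is of higher order.

{\bf(ii)} Use \eqref{growth} with $u=x_k$, and \eqref{contact} at $(x_k,w_k^1)$ with $u=\bar x$. Adding these two inequalities and their counterparts for $G$ yields
\[
\sigma e_k^t\le\la w_k+\Phi(\bar z),z_k-\bar z\ra+(2K+1)e_k^2.
\]
By \eqref{wk}, we have $\|w_k+\Phi(\bar z)\|\le Kd_k+Ke_k\le Ke_{k-1}+2Ke_k$. Hence
\[
\sigma e_k^t\le Ke_ke_{k-1}+(4K+1)e_k^2.
\]
For large $k$, the last term is at most $\sigma e_k^t/2$. Thus $e_k\le(2Ke_{k-1}/\sigma)^{1/(t-1)}$.

{\bf(iii)} Now $F,G\in\Lambda^t$ a.s.\ for all $t\in(1,s)$, and $\nabla L(\bar z)=0$. The optimality conditions in \eqref{py} and \eqref{px} read
\begin{align*}
y_k&=y_{k+1}+\mu_k\big(\nabla G(y_{k+1})+\nabla_yQ(x_{k+1},y_{k+1})\big),\\
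x_k&=x_{k+1}+\lambda_k\big(\nabla F(x_{k+1})+\nabla_xQ(x_{k+1},y_k)\big).
\end{align*}
The first gives $\|y_k-\bar y\|\le Ce_{k+1}^{t-1}$. The second then gives the same bound for $\|x_k-\bar x\|$. Therefore
\begin{equation}\label{lower}
e_k\le Ce_{k+1}^{t-1}\quad\mbox{for all }\;k\ge0.
\end{equation}
If some $e_k$ vanishes, then $z_0=\bar z$ by \eqref{lower}. Since $L(z_k)\downarrow L(\bar z)$, it follows from \eqref{desc} that the sequence is constant. Otherwise, take logarithms in (ii) and \eqref{lower}, and let $t\downarrow s$ and $t\uparrow s$, respectively.
\end{proof}

The growth in (i) is that of $\|z\|^t$, whose PLK exponent $1-1/t$ is a lower one. For smooth $f,g$, a fixed $Q\in\Lambda^2$, and Mat\'ern noise, the alternative of \cite{BMMS} is thus decided by $s$. Bounded nonconstant sequences always terminate if $s<1$, and never do if $1<s<2$. For $s=3/2$, their Q-order is exactly two.

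\section{Applications to Noncooperative Games and Behavioral Science}\label{sec5}

In the behavioral reading of \eqref{px} and \eqref{py} discussed in \cite{BMMS}, two players alternately change their actions when the gain covers a cost to move. The fields $a$ and $b$ then represent private preferences, drawn once before the play.

The results of Section~\ref{sec3} do not use a common objective. So let the players have the losses
\[
F(x)+Q_1(x,y)\quad\mbox{and}\quad G(y)+Q_2(x,y).
\]
In an {\em alternating play}, the first player chooses
\[
x_{k+1}\in\arg\min\big\{F(u)+Q_1(u,y_k)+c_k(x_k,u)\;\big|\;u\in\R^n\big\},
\]
and the second responds in the same way with a cost $c_k'(y_k,v)$. A {\em mixed equilibrium} is a pair of probability measures, each concentrated on the minimizers of its player's expected loss against the other.

\begin{Theorem}\label{games}
The following assertions hold almost surely.

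{\bf(i)} Let $s<\gamma\le1$. For all $Q_1,Q_2\in\Lambda^\gamma$, every mixed equilibrium with bounded support has finite support. Suppose that the costs to move are $\gamma$-H\"older in the new action, uniformly in $k$ and on bounded sets. Then every bounded alternating play takes finitely many values. If, moreover, $Q_1=Q_2$ and the costs are zero for staying and positive for moving, then every such play terminates.

{\bf(ii)} Let $s<\gamma$ and $1<\gamma\le2$, and let the costs be quadratic as in \eqref{px}, \eqref{py}. For all $Q_1,Q_2\in\Lambda^\gamma$, every bounded alternating play with $d_k\to0$ converges.

{\bf(iii)} If $1\le s<2$ and $Q_1,Q_2\in\Lambda^2$ are deterministic, then the plays in {\rm(ii)} satisfy the estimate of Theorem~\ref{main3}{\rm(ii)}.
\end{Theorem}
\begin{proof}
In (i), each action of the first player minimizes the sum of $F$ and a function whose $\gamma$-H\"older constant on $B_R$ is at most some fixed $K$. This covers the actions $x_k$, $k\ge1$, and almost all actions of a mixed equilibrium. They therefore lie in the finite set $E^\gamma_{R,K}(F)$. The same holds for the second player. Under the last assumption of (i), each move strictly lowers $F+Q_1+G$, so the play terminates.

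For (ii) and (iii), put $\Phi:=(\nabla_xQ_1,\nabla_yQ_2)$. The proof of Lemma~\ref{pairs} gives \eqref{wk} for this mapping. The proofs of convergence in Theorem~\ref{main2}(i) and of the estimate in Theorem~\ref{main3}(ii) use only \eqref{wk}, the regularity of $\Phi$, the relation $d_k\to0$, and Theorems~\ref{sparse} and~\ref{traps}. They apply without change.
\end{proof}

Assertion (i) covers asymmetric costs to move. Indeed, a quasi-distance $c$ that obeys the triangle inequality and the bound $c(x,u)\le K\|u-x\|^\gamma$ is $\gamma$-H\"older in $u$, and its square is so on bounded sets. Hence, for $s<\gamma\le1$, rough private preferences make bounded play on a continuum of actions take place in a finite game.

\begin{thebibliography}{99}

\bibitem{AE} J.~Abramson and S.~N. Evans, Lipschitz minorants of Brownian motion and L\'evy processes, {\em Probab. Theory Related Fields} 158 (2014), 809--857.

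\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews, Convergence of the iterates of descent methods for analytic cost functions, {\em SIAM J. Optim.} 16 (2005), 531--547.

\bibitem{ABRS} H.~Attouch, J.~Bolte, P.~Redont, and A.~Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-\L ojasiewicz inequality, {\em Math. Oper. Res.} 35 (2010), 438--457.

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, {\em Math. Program.} 137 (2013), 91--129.

\bibitem{BV} R.~Beier and B.~V\"ocking, Typical properties of winners and losers in discrete optimization, {\em SIAM J. Comput.} 35 (2006), 855--881.

\bibitem{BMMN} G.~C. Bento, B.~S. Mordukhovich, T.~S. Mota, and Yu.~Nesterov, Convergence of descent optimization algorithms under Polyak-\L ojasiewicz-Kurdyka conditions, arXiv:2407.00812.

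\bibitem{BMMS} G.~C. Bento, B.~S. Mordukhovich, T.~S. Mota, and A.~Soubeyran, Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization, arXiv:2601.22850.

\bibitem{Bog} V.~I. Bogachev, {\em Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{CG} R.~Catellier and M.~Gubinelli, Averaging along irregular curves and regularisation of ODEs, {\em Stochastic Process. Appl.} 126 (2016), 2323--2366.

\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, {\em Probab. Theory Related Fields} 162 (2015), 47--70.

\bibitem{DaC} N.~Da Costa, M.~Pf\"ortner, L.~Da Costa, and P.~Hennig, Sample path regularity of Gaussian processes from the covariance kernel, arXiv:2312.14886.

\bibitem{Dav} A.~M. Davie, Uniqueness of solutions of stochastic differential equations, {\em Int. Math. Res. Not.} 2007, rnm124.

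\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, Generic minimizing behavior in semialgebraic optimization, {\em SIAM J. Optim.} 26 (2016), 513--534.

\bibitem{DL} D.~Drusvyatskiy and A.~S. Lewis, Generic nondegeneracy in convex optimization, {\em Proc. Amer. Math. Soc.} 139 (2011), 2519--2527.

\bibitem{Eke} I.~Ekeland, On the variational principle, {\em J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{Gro} P.~Groeneboom, Brownian motion with a parabolic drift and Airy functions, {\em Probab. Theory Related Fields} 81 (1989), 79--109.

\bibitem{JO} C.~Josz and W.~Ouyang, Computing Kurdyka-\L ojasiewicz exponents via composition and symmetry, arXiv:2602.22553.

\bibitem{KP} J.~Kim and D.~Pollard, Cube root asymptotics, {\em Ann. Statist.} 18 (1990), 191--219.

\bibitem{LMZ} G.~Li, B.~S. Mordukhovich, and J.~Zhu, Generalized metric subregularity with applications to high-order regularized Newton methods, arXiv:2406.13207.

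\bibitem{LP} G.~Li and T.~K. Pong, Calculus of the exponent of Kurdyka-\L ojasiewicz inequality and its applications to linear convergence of first-order methods, {\em Found. Comput. Math.} 18 (2018), 1199--1232.

\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani, Matching is as easy as matrix inversion, {\em Combinatorica} 7 (1987), 105--113.

\bibitem{Ota} H.~Ota, Sharp bounds for near-maximizers of Gaussian processes, arXiv:2611.16233.

\bibitem{Ste} E.~M. Stein, {\em Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\end{thebibliography}

\end{document}
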